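# Identical Level Dynamics with Non-Universal Eigenfunction Correlations in Random Matrix Pencils

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that the parametric motion of the levels does not determine the correlation length of the eigenfunctions, even for Hamiltonians that are linear in the perturbation. For even $N$ we construct a stationary real symmetric $N\times N$ pencil that has exactly the levels of the gaussian orthogonal pencil at every parameter value. It also has the same one-matrix distribution and the same covariance. Its eigenfunction correlators, averaged over the levels and over any parameter interval much longer than $1/N$, tend to zero, whereas the gaussian eigenfunctions stay correlated up to distances of order $1/\sqrt N$. A lower bound for all stationary real symmetric pencils without level crossings shows that the scale $1/N$ is the shortest possible.

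---

When a chaotic or disordered system is varied through an external parameter, its levels trace out curves whose correlations are universal once the parameter is scaled by the RMS level velocity [1]. Alhassid and Attias [2] extended this universality to the eigenfunctions. They argued that in a gaussian matrix process the same scaling makes every correlator universal, with a correlation length of order $1/\sqrt N$, and they tested three eigenfunction correlators numerically.

Other work has tied the eigenfunctions more closely still to the levels. Differential identities express overlap correlators [3] and the fidelity amplitude [4] through purely spectral correlators. These identities are derived from a field theory or for a gaussian perturbation, and rigorous decorrelation estimates such as [5] likewise use randomness of the matrix elements. Chen and Li [6] have built non-gaussian ensembles whose eigenvalues, but not eigenvectors, keep the law of the gaussian orthogonal ensemble (GOE) under added gaussian noise. None of these results decides whether universal level dynamics by itself forces universal eigenfunction correlations.

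We show that it does not, and we find how short the correlation length can be. After stating the results we prove the lower bound. We then construct a pencil from the gaussian levels alone, derive three estimates for it, and combine them to prove that its eigenfunctions decorrelate.

By a pencil we mean a family $K(x)=K_1\cos x+K_2\sin x$ of real symmetric $N\times N$ matrices. A random pencil is stationary if the law of $K(\cdot+a)$ does not depend on $a$. When its levels $E_1(x)<\dots<E_N(x)$ never cross, we choose real unit eigenfunctions $\psi_j(x)$ continuously and define

$$
o_K(x)=\frac1N\sum_j\mathbb E\langle\psi_j(0),\psi_j(x)\rangle^2,\qquad
p_K(x)=\frac1N\sum_j\mathbb E\langle\psi_j(0),\psi_j(x)\rangle,
$$

$$
\tilde o_K(\omega,x)=\frac1N\,\mathbb E\sum_{i,j:\ |E_i(0)-E_j(x)|\le\omega/N}\langle\psi_i(0),\psi_j(x)\rangle^2. \tag{1}
$$

These are level-averaged forms of the three correlators of [2]. The first is the overlap. For an orthogonally invariant pencil the second is $N$ times the projection correlator. The third is the numerator of the energy-resolved overlap, integrated over an energy window.

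The gaussian pencil used in [2] is $H(x)=H_1\cos x+H_2\sin x$, where $H_1,H_2$ are independent GOE matrices. We normalize their density to be proportional to $\exp(-N\,\mathrm{Tr}H^2/4)$. Almost surely the levels of $H$ never cross. Our results are the following.

**(A) Lower bound.** *Every stationary pencil whose levels almost surely never cross satisfies*

$$
o_K(x),\ p_K(x)\ \ge\ 1-\tfrac12(N-1)|x|. \tag{2}
$$

**(B) Example.** *For every even $N$ there is a stationary, orthogonally invariant pencil $K$, defined jointly with $H$, such that almost surely $K(x)$ and $H(x)$ have the same levels for all $x$. Each $K(x)$ is a GOE matrix, and $\mathbb E K_{ij}(x)K_{kl}(x')=\mathbb E H_{ij}(x)H_{kl}(x')$. For all $\varepsilon,\omega>0$ there is an $\ell$ such that, for all large even $N$ and every interval $I$ of length at least $\ell/N$,*

$$
\frac1{|I|}\int_I\big[o_K(x)+|p_K(x)|+\tilde o_K(\omega,x)\big]\,dx\le\varepsilon. \tag{3}
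$$

**(C) Comparison.** *For fixed $0<a<1$ the gaussian pencil satisfies $o_H(x),p_H(x)\ge1-C\sqrt a-o(1)$, uniformly in $|x|\le a/\sqrt N$, with an absolute constant $C$.*

We add three comments. First, $K$ and $H$ have the same level velocities, and hence the same scaled parameter $\bar x\propto\sqrt N x$. By (3), all three correlators of $K$ tend to zero in the mean on every bounded interval of $\bar x$. Thus the joint gaussianity assumed in [2] cannot be replaced by the first two moments, GOE marginals, linearity and the complete level diagram, even taken together.

Second, linearity is the essential constraint. Without it one could conjugate $H(x)$ by any rapidly varying rotation. With it, a generic level diagram is shared by only finitely many pencils up to a constant rotation [7], so there is no continuous freedom left.

Third, (3) is an average over levels and over $x$. We claim neither pointwise convergence in $x$ nor a rate.

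We use five known results. Below, $\|\cdot\|$ is the operator norm, $\|\cdot\|_2$ is the Hilbert–Schmidt norm, and $C$ denotes constants independent of $N$.

(i) A Lipschitz, positive definite matrix function on the unit circle equals $O^*O$, where $O$ and $O^{-1}$ are analytic in the disc and continuous on its closure. The factor $O$ is unique up to a constant unitary on the left [8].

(ii) For any $\epsilon,D>0$, with probability $1-O(N^{-D})$ the counting function of the GOE levels is everywhere within $N^\epsilon$ of its semicircle approximation [9]. We also use the standard bound $\mathbb P(\|H_1\|>r)\le Ce^{-Nr^2/C}$ for $r\ge3$.

(iii) The number $\mathcal N$ of GOE levels in an interval $I$ satisfies $\mathbb E\,\mathcal N(\mathcal N-1)\le(CN|I|)^2$ [10]. Hence the mean number of pairs of levels in $[-r,r]$ at distance at most $g$ is $O(rN^2g)$.

(iv) Consider a $k\times k$ Jacobi matrix with independent entries, a standard normal diagonal, and squared off-diagonal entries distributed as $\mathrm{Gamma}(2),\mathrm{Gamma}(4),\dots,\mathrm{Gamma}(2k-2)$. Its eigenvalues form the $\beta=4$ gaussian ensemble. The squared last components of its eigenvectors are $\mathrm{Dirichlet}(2,\dots,2)$ and independent of the eigenvalues [11].

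(v) Scale the ensemble in (iv) so that its limiting support is $[-2,2]$. Let $s$ be its empirical Stieltjes transform and $s_0$ that of the semicircle. Then $\mathbb E|(s-s_0)(E+i\eta)|^q\le C_q(k\eta)^{-q}$ for $q\ge1$, $|E|\le2$ and all $\eta>0$ below a fixed constant [12].

We begin with (A). For a fixed vector $u$,

$$
\det[u,Ku,\dots,K^{N-1}u]=\pm\prod_{i<j}(E_j-E_i)\prod_j\langle u,\psi_j(x)\rangle.
$$

The left side is homogeneous of degree $N(N-1)/2$ in $\cos x$ and $\sin x$, and for almost every $u$ it is not identically zero. So the functions $\langle u,\psi_j\rangle$ have at most $N(N-1)/2$ zeros in $[0,\pi)$ altogether. By Crofton's formula, the length of a curve on the unit sphere is $\pi$ times its mean number of intersections with a random equator. Therefore

$$
\sum_j\int_0^\pi\|\psi_j'\|\,dx\le\frac{\pi N(N-1)}2.
$$

By stationarity, the mean angle between $\psi_j(0)$ and $\psi_j(x)$ is at most $(N-1)|x|/2$. Since $1-\cos\alpha\le\alpha$ and $1-\cos^2\alpha\le\alpha$, this proves (2).

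For (C), note that $H'(x)$ is a GOE matrix independent of $H(x)$. Thus $E_j'(x)$ is normal with variance $2/N$, and for every $q\ge1$

$$
\big(\mathbb E|E_j(x)-E_j(0)|^q\big)^{1/q}\le C_q|x|N^{-1/2}. \tag{4}
$$

Also $\mathbb E[\|\psi_j'\|^2\mid H(x)]=N^{-1}\sum_{i\ne j}(E_i-E_j)^{-2}$. Put $g=\sqrt a/N$, and call a level isolated if no other level lies within $g$ of it. Summing (iii) over dyadic distances gives $N^{-1}\sum_j\mathbb E[\|\psi_j'\|^2;\ j\text{ isolated}]=O(1/g)$.

The mean fraction of levels that start within $3g$ of a neighbor is $O(\sqrt a)+o(1)$. By Markov's inequality, the mean fraction that travel more than $g$ between $0$ and $x$, or have a neighbor that does, is $O(\sqrt a)$. All other levels stay isolated, and they contribute $O(|x|g^{-1/2})=O(a^{3/4})$ to the mean angle. This proves (C).

We turn to the construction of $K$. Spectral factorization was used in [13] to produce hermitean pencils with prescribed levels, and the bilinear form below appears in Hanselka's algebraic construction of symmetric ones [14]. We choose the weights in the factorization so that its result is real.

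Let $N=2n$, let $E_j(x)$ be the levels of $H$, and put $\mathcal E(x)=\mathrm{diag}(E_j(x))$ and $\chi_x(E)=\prod_j(E-E_j(x))$. Let $\Omega=\mathrm{diag}(\Omega_k)$ with $\Omega_k=n-k+\frac12$. Define

$$
F_{jk}(x)=\chi_x'(E_j(x))^{-1/2}\,E_j(x)^{k-1}\,e^{-ix\Omega_k},\qquad 1\le j,k\le N. \tag{5}
$$

Here $\chi_x'(E_j)$ has sign $(-1)^j$. Its inverse square root means $\iota_j|\chi_x'(E_j)|^{-1/2}$, with $\iota_j=1$ for even $j$ and $\iota_j=i$ for odd $j$. The Vandermonde formula gives $|\det F|=1$.

Since $E_j(x+\pi)=-E_{N+1-j}(x)$, the matrix $F^*F$ is a smooth function of $\zeta=e^{2ix}$. Factor it as $O^*O$ by (i), and set

$$
\Psi(x)=O\,F(x)^{-1},\qquad K(x)=\Psi(x)\,\mathcal E(x)\,\Psi(x)^{-1}. \tag{6}
$$

The matrix $\Psi$ is unitary, and $K$ has the required levels.

To see that $\Psi$ can be taken real, recall that $\sum_jE_j^m/\chi'(E_j)$ is the complete symmetric polynomial of degree $m-N+1$ in the levels, and is zero for $m<N-1$. So $(F^TF)_{kl}$ is the complete symmetric polynomial of degree $k+l-N-1$ in the numbers $e^{ix}E_j(x)$. These numbers are the eigenvalues of $e^{ix}H(x)$, which is linear in $\zeta$. Hence $F^TF$ is a polynomial in $\zeta$, and it is anti-triangular with determinant $\pm1$.

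It follows that $\Psi\Psi^T=O(F^TF)^{-1}O^T$ and its inverse are both analytic in the disc. On the circle the inverse is the adjoint, so $\Psi\Psi^T$ is constant. A symmetric unitary matrix has the form $U_0U_0^T$ with $U_0$ unitary. Replacing $O$ by $U_0^{-1}O$ gives $\Psi\Psi^T=1$, so $\Psi$ is real orthogonal. Its columns are the eigenfunctions $\psi_j$ of $K$.

To see that $K$ is a pencil, observe that $F^{-1}e^{ix}\mathcal EF$ is the companion matrix of $\prod_j(E-e^{ix}E_j)$, which is a polynomial in $\zeta$. Thus $e^{ix}K(x)$ is analytic in the disc, and $K$ contains only the frequencies $-1,1,3,\dots$. Being real, it contains only $\pm1$:

$$
e^{ix}K(x)=A+\zeta A^*,\qquad A=\tfrac12(K_1+iK_2). \tag{7}
$$

The frame $\Psi$ is unique up to a constant orthogonal matrix on the left. We fix it by taking $\Psi(0)$ Haar distributed and independent of $H$. Shifting the levels in $x$ shifts $F$, up to a constant unitary on the right, so uniqueness shows that $K$ is stationary. It is orthogonally invariant and has GOE levels, so each $K(x)$ is a GOE matrix. By invariance its covariance is determined by the means of $\mathrm{Tr}K_aK_b$ and $\mathrm{Tr}K_a\,\mathrm{Tr}K_b$. Both can be read off from $\mathrm{Tr}K(x)$ and $\mathrm{Tr}K(x)^2$, so the covariance is that of $H$. It remains to prove (3).

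The analysis rests on an auxiliary chain. Write $E_j=E_j(0)$. Let $J$ be the Jacobi matrix with these eigenvalues whose spectral weights at the first site are proportional to $1/|\chi_0'(E_j)|$. It is the unique mirror-symmetric Jacobi matrix with this spectrum [15]. Denote its diagonal entries by $a_k=a_{N+1-k}$ and its off-diagonal entries by $b_k=b_{N-k}>0$. We claim that $a_1,\dots,a_n,b_1,\dots,b_n$ are independent, with

$$
\sqrt N a_k\ \text{standard normal},\qquad Nb_k^2\sim\mathrm{Gamma}(2k)\ \ (k<n),\qquad Nb_n^2/2\sim\mathrm{Gamma}(n). \tag{8}
$$

This is a tridiagonal form of the classical relation between the orthogonal and symplectic ensembles [16].

To verify (8), let $q_k$ be the characteristic polynomial of the leading $k\times k$ block $J_k$. Mirror symmetry gives $\chi_0=\chi^+\chi^-$ with $\chi^\pm=q_n\mp b_nq_{n-1}$. The roots of $\chi^+$ are the even-numbered levels and those of $\chi^-$ the odd-numbered ones. In the GOE density, the Vandermonde factors of these two sets convert Lebesgue measure on roots into Lebesgue measure on coefficients. The remaining factor is the resultant of $\chi^+$ and $\chi^-$, which is proportional to $b_n^n\prod_{k<n}b_k^{2k}$.

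The step $q_{k+1}=(E-a_{k+1})q_k-b_k^2q_{k-1}$ has Jacobian proportional to $b_k^{2k-1}$, and the passage to $\chi^\pm$ has Jacobian proportional to $b_n^{n-1}$. The density of the entries is therefore proportional to

$$
e^{-N\mathrm{Tr}J^2/4}\,b_n^{2n-1}\prod_{k<n}b_k^{4k-1},
$$

which is (8).

Our first estimate is a sum rule, in the spirit of those for Jacobi matrices [17]. From now on regard $O$ as a function of $z$ in the upper half-plane, with $\zeta=e^{2iz}$. Let $G_k(z)$ be the Gram determinant of its first $k$ columns, and put

$$
D_k=\mathbb E\log G_k(0)-\mathbb E\log G_k(i\infty).
$$

These expectations are finite, because $\log\|F^{\pm1}\|$ is integrable and $\log\|O^{\pm1}\|$ is subharmonic. Since $\det O$ has no zeros and has modulus one on the boundary, $G_0=G_N=1$ and $D_0=D_N=0$.

The Hankel determinant formula gives $G_{k+1}G_{k-1}/G_k^2=b_k^2$ at $z=0$. By (5)–(7), the columns of $O(i\infty)$ have the form $v,Av,\dots,A^{N-1}v$. So at $z=i\infty$ the same ratio equals $\beta_k^2$, where $\beta_k>0$ are the subdiagonal entries of $A$ in the Gram–Schmidt basis of these vectors.

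Put $c_k=2\min(k,N-k)/N$. Let $A_0$ have subdiagonal $\sqrt{c_k}$ in this basis and no other entries. The inequality $\beta^2\ge(\beta-\sqrt c)^2+c+c\log(\beta^2/c)$ gives

$$
\|A\|_2^2\ge\|A-A_0\|_2^2+\sum_{k=1}^{N-1}c_k+\sum_{k=1}^{N-1}c_k\log(\beta_k^2/c_k).
$$

Here $\mathbb E\|A\|_2^2=(N+1)/2$ and $\sum c_k=N/2$. The second difference of $c_k$ is $-4/N$ at $k=n$ and zero elsewhere, so summation by parts yields

$$
\sum_kc_k\,\mathbb E\log(\beta_k^2/c_k)=\sum_kc_k\,\mathbb E\log(b_k^2/c_k)+\frac{4D_n}N.
$$

A $\mathrm{Gamma}(\alpha)$ variable $\gamma$ satisfies $\mathbb E\log(\gamma/\alpha)\ge-1/\alpha$. By (8), the sum on the right is therefore at least $-1$, and we obtain

$$
\mathbb E\|A-A_0\|_2^2+\frac{4D_n}N\le\frac32. \tag{9}
$$

Since $\log G_n$ is subharmonic and $K$ is stationary, it follows that for all $y>0$

$$
\mathbb E\log\frac{G_n(0)}{G_n(iy)}\le D_n\le\frac{3N}8. \tag{10}
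$$

Equation (9) also describes the example. In mean square, $K(x)$ lies within a bounded Hilbert–Schmidt distance of $e^{ix\Omega}(A_0+A_0^*)e^{-ix\Omega}$, a chain that rotates rigidly at frequencies of order $N$. This distance is still too large to control individual eigenfunctions, so two more estimates are needed.

The second estimate says that the eigenvectors $\varphi_j$ of $J$ are spread along the chain. Normalize them with $\varphi_j(1)>0$, let $U_{jk}=\iota_j\varphi_j(k)$, and let $Q$ consist of the first $n$ columns of the unitary matrix $U$. Let $Q^h$ be obtained from $Q$ by setting to zero every entry of squared modulus above $h/N$. Then

$$
\lim_{h\to\infty}\limsup_{N\to\infty}\frac1N\mathbb E\|Q-Q^h\|_2^2=0. \tag{11}
$$

We use the Schur complement method of [18]. Fix a small $\kappa>0$ and a site $k$ with $\kappa N\le k\le n$. Call $|E|\le(2-\kappa)\sqrt{c_k}$ the bulk. Each moment of the measure $\sum_j\varphi_j(k)^2\delta_{E_j}$ involves only entries of $J$ near site $k$. By (8), this measure is asymptotically the arcsine law on $|E|\le2\sqrt{c_k}$, uniformly in $k$. Its mean mass outside the bulk is thus $O(\sqrt\kappa)+o(1)$.

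For $E$ within $1/N$ of the bulk, let $\mathcal G$ be the $(k,k)$ entry of $(J-E-i/N)^{-1}$. Let $\mathcal G_-$ be the last diagonal entry of $(J_{k-1}-E-i/N)^{-1}$. Then

$$
|\mathcal G|\le\frac1{b_{k-1}^2\,\mathrm{Im}\,\mathcal G_-}\le\frac{1+N^2d^2}{b_{k-1}^2\,Nu^2},
$$

where $d$ is the distance from $E$ to the nearest eigenvalue of $J_{k-1}$ and $u$ is the last component of its eigenvector. By (8) and (iv), the variables $b_{k-1},u,d$ are independent, and $\mathbb Eb_{k-1}^{-3}$ and $\mathbb E(Nu^2)^{-3/2}$ are at most $C_\kappa$.

To bound $d$ we use (v). If no eigenvalue lies within $r$ of $E$, then $\mathrm{Im}\,s(E+icr)\le2c\,\mathrm{Im}\,s(E+ir)$. For $c$ small in terms of $\kappa$, one of these two values must then differ from its semicircle value by a constant. Hence $\mathbb P(d>r)\le C_\kappa(Nr)^{-8}$ for $r$ below a constant. With the norm bound in (ii) this gives $\mathbb E(Nd)^3\le C_\kappa$, and so $\mathbb E|\mathcal G|^{3/2}\le C_\kappa$.

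Finally, $\mathrm{Im}\,\mathcal G\ge\frac N2\sum_{|E_j-E|\le1/N}\varphi_j(k)^2$. Integrating the $3/2$ power over $E$ gives $\mathbb E\sum_{\rm bulk}|\varphi_j(k)|^3\le C_\kappa N^{-1/2}$. The deleted bulk entries of column $k$ therefore have mean mass at most $C_\kappa h^{-1/2}$. The limit superior in (11) is at most $\kappa+C\sqrt\kappa+C_\kappa h^{-1/2}$, and (11) follows.

The third estimate uses the slowness of the levels. Let $V(x)$ consist of the first $n$ columns of $F(x)e^{ix\Omega}$. By the definition of $J$, orthonormalizing these columns at $x=0$ gives $V(0)=QR$ with $R$ upper triangular. Put $Y(x)=V(x)R^{-1}$.

For a matrix $B$ with singular values $s_i$, let $\Lambda(B)=\sum_i\log(1+s_i)$. This function is subadditive [19]. It is at most $\sqrt N\|B\|_2$ and at most $\mathrm{rank}(B)\log(1+\|B\|)$. Write $P_y(dx)=y\,dx/\pi(x^2+y^2)$. We show that if $Ny$ is fixed, then

$$
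\lambda:=\int\Lambda\big(Y(x)-Q\big)\,P_y(dx)\quad\text{satisfies}\quad\mathbb E\lambda=O(N^{0.91}). \tag{12}
$$

For a root $E_i$ of $\chi^\pm$ put $w_i=|\chi^\mp(E_i)/(\chi^\pm)'(E_i)|$. The expansion $\chi^-/\chi^+=1+\sum_{i\ \rm even}w_i/(E-E_i)$ and its analogue for odd $i$ show that the $w_i$ of each parity sum to at most $E_N-E_1$. A polynomial of degree below $n$ is determined by its values at the levels of one parity. Lagrange interpolation therefore gives $Y(x)=\Theta Q$, where $\Theta$ is real, $\Theta_{ji}=0$ if $i$ and $j$ have different parity, and otherwise

$$
\Theta_{ji}^2=\frac{w_i\,\chi^\pm(E_j(x))^2}{(E_j(x)-E_i)^2\,|\chi_x'(E_j(x))|},\qquad
\Theta_{jj}=\left|\frac{\chi_0'(E_j)}{\chi_x'(E_j(x))}\right|^{1/2}\prod_{i\equiv j,\ i\ne j}\frac{E_j(x)-E_i}{E_j-E_i}. \tag{13}
$$

It suffices to bound $\Lambda(\Theta-1)$.

Fix $x$. By (ii) and (iii), outside an event of probability $O(N^{-10})$ the spectra at $0$ and $x$ lie in $[-3,3]$, have no gap below $N^{-12}$, and satisfy (ii) with $\epsilon=1/200$. The exceptional event contributes $o(1)$ to $\mathbb E\Lambda(\Theta-1)$ by the Cauchy–Schwarz inequality. Indeed, bounding each factor in (13) by the norms and the smallest gap gives $\mathbb E\Lambda(\Theta-1)^2=O(N^4\log^2N)$.

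Off this event, consider $f(E)=\log\max(|E_j(x)-E|,N^{-12})$, whose total variation on $[-3,3]$ is $O(\log N)$. Its sum over either spectrum is $N$ times its semicircle mean, up to $O(N^\epsilon\log N)$. Its sum over the levels of one parity is half of that, with the same error. Omitting one term changes these sums by $O(\log N)$. The leading terms cancel in the first formula of (13), and we get

$$
\log(1+\|\Theta-1\|)\le N^{0.01}. \tag{14}
$$

The region $|x|>N^{-0.9}$ has $P_y$-measure $O(N^{-0.1})$, so it contributes $O(N^{0.91})$ to $\mathbb E\lambda$.

Now let $|x|\le N^{-0.9}$. By (4), after enlarging the exceptional event we may assume that no level is displaced by more than $N^{-1.3}$. Call $j$ good if both $w_j$ and the distance from $E_j$ to the other levels are at least $N^{-1.1}$.

To count the bad indices, condition on the even levels. The coefficients of $\chi^-$ are affine in the even $w_i$, so the GOE density gives these $w_i>0$ a density proportional to

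$$
\prod_iw_i\ \exp\Big\{-\frac N4\Big[\Big(\sum_iw_i\Big)^2-2\sum_iE_iw_i\Big]\Big\}.
$$

When the even levels and the sum of the other weights are bounded, the exponential varies by a bounded factor on $0<w_j<1/N$. Hence $\mathbb P(w_j<t,\ \|H_1\|\le3)=O(N^2t^2)$ for $t\le1/N$. Odd $j$ follow by reflecting the spectrum. Together with (iii), this shows that the mean number of bad indices is $O(N^{0.9})$. By (14), their rows contribute $O(N^{0.91})$.

For good $j$, (ii) gives $\sum_{i\ne j}|E_j-E_i|^{-1}\le N^{1.2}$, so $\Theta_{jj}=1+O(N^{-0.1})$. For $i\ne j$, (13) then gives

$$
\Theta_{ji}^2\le C\,\frac{w_i}{w_j}\,\frac{N^{-2.6}}{(E_j-E_i)^2}.
$$

For each $i$, the sum of $(E_j-E_i)^{-2}$ over good $j\ne i$ is $O(N^{2.2})$. Since $\sum_iw_i\le12$, the squares of the off-diagonal entries in the good rows sum to $O(N^{0.7})$. The good rows of $\Theta-1$ thus have Hilbert–Schmidt norm $O(N^{0.4})$ and contribute $O(N^{0.9})$. This proves (12).

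We next combine (10) and (12). When $\Omega$ multiplies a matrix with $n$ columns, it stands for its leading $n\times n$ block. Put

$$
Z(x)=\Psi(x)\,Q\,e^{-ix\Omega}.
$$

We claim that for fixed $Ny$ and large $N$ there is an analytic $N\times n$ contraction $T(z)$ in the upper half-plane such that

$$
T^TT=0,\qquad \mathbb E\int\|T-Z\|_2^2\,dP_y=o(N),\qquad -\mathbb E\log\det T(iy)^*T(iy)\le\frac N2. \tag{15}
$$

Start from $X(x)=\Psi(x)Y(x)e^{-ix\Omega}$. This is the product of the first $n$ columns of $O$ with $e^{ix\Omega}R^{-1}e^{-ix\Omega}$. The second factor is triangular, and its entries are multiples of $e^{ix(l-k)}$ with $l\ge k$. So $X$ is bounded and analytic in the upper half-plane, and $\det X(z)^*X(z)=G_n(z)/G_n(0)$. Also $X^TX=0$, because the leading $n\times n$ block of $F^TF$ vanishes.

By (i), in the variable $e^{ix}$, write $\max(1,X^*X)=S^*S$ with $S(iy)$ positive definite, and set $T=XS^{-1}$. Both $T$ and $S^{-1}$ are analytic contractions, and $T^TT=0$. Each singular value of $Y$ exceeds the corresponding one of $Y-Q$ by at most $1$, so $\log\det S(iy)\le\lambda$. With (10) and (12), this gives the last part of (15). It also gives

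$$
\int\|S^{-1}-1\|_2^2\,dP_y\le2\,\mathrm{Tr}\big(1-S(iy)^{-1}\big)\le2\lambda.
$$

The singular values of $T-ZS^{-1}$ are bounded by $2$ and by those of $Y-Q$. Since $\min(2,s)^2\le4\log(1+s)$, we get $\int\|T-Z\|_2^2\,dP_y\le12\lambda$. This completes the proof of (15).

The remaining step is to deduce (3). We will see that the components of $\psi_j$ along a suitable average of $T$ oscillate rapidly, and that this average and its complex conjugate span almost the whole space.

Fix large $L$ and $M$. Let $\xi_1,\dots,\xi_M$ be independent of each other and of the matrices, with laws $P_{y_m}$, where $y_m=L^m/N$. Their sum has law $P_y$ with $y=\sum y_m$, and we take $T$ from (15) for this $y$. By the Poisson formula, averaging $T(\xi_1+\dots+\xi_M)$ over the first $m$ variables gives

$$
T_m=T\big(\xi_{m+1}+\dots+\xi_M+i(y_1+\dots+y_m)\big).
$$

Write $[\![B]\!]^2=N^{-1}\mathbb E\|B\|_2^2$, with the expectation taken over all variables. The differences $T_m-T_{m-1}$ are orthogonal in this norm, so some deterministic $m$ has $[\![T_m-T_{m-1}]\!]^2\le1/M$. Fix this $m$, and put $t=\xi_1+\dots+\xi_{m-1}$ and $\sigma=\xi_m+\dots+\xi_M$.

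By (15), $T_{m-1}$ is within $o(1)$ of $\mathbb E_tZ(\sigma+t)$ in this norm. Moreover,

$$
\Psi(\sigma)^TZ(\sigma+t)=W_t\,Q\,e^{-i\sigma\Omega},\qquad W_t=\Psi(\sigma)^T\Psi(\sigma+t)\,Ue^{-it\Omega}U^*.
$$

The unitary matrix $W_t$ nearly commutes with $\mathcal E=\mathcal E(0)$. Since $U^*\mathcal EU=J$ is tridiagonal,

$$
\|[\mathcal E,W_t]\|_2\le\|K(\sigma)-K(\sigma+t)\|_2+|t|\,\|J\|_2+\|\mathcal E(\sigma)-\mathcal E\|_2+\|\mathcal E(\sigma+t)-\mathcal E\|_2.
$$

For fixed $\sigma$ and $t$, linearity and (4) bound the mean of the right side by $C(\sqrt N|t|+|\sigma|)$.

Divide the energy axis into cells of length $\eta=y_m/\sqrt L$, with an independent uniform offset. Let $W_t^0$ be the block-diagonal part of $W_t$, which keeps the entries for which $E_i$ and $E_j$ share a cell. Two levels fall in different cells with probability at most $|E_i-E_j|/\eta$. The Cauchy variable $t/\eta$ has width at most $2/\sqrt L$, and the width of $\sigma/\eta$ is bounded in $N$. The Cauchy–Schwarz inequality therefore gives

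$$
[\![W_t-W_t^0]\!]^2\le\mathbb E\min\Big(1,\ C\,\frac{|t|+N^{-1/2}|\sigma|}\eta\Big)\le\frac{C\log L}{\sqrt L}+o(1).
$$

The matrix $B=\mathbb E_tW_t^0$ is a block-diagonal contraction. Collecting the errors,

$$
\tau^2:=[\![\Psi(\sigma)^TT_m-BQ^he^{-i\sigma\Omega}]\!]^2\le C\Big(\frac1M+\frac{\log L}{\sqrt L}+[\![Q-Q^h]\!]^2\Big)+o(1). \tag{16}
$$

Let $f_j$ be row $j$ of $BQ^he^{-i\sigma\Omega}$, and let $\nu_j$ be the number of levels in the cell of $E_j$. The rows of $B$ have norm at most one, so $|f_jv|^2$ is at most the sum of $|(Q^he^{-i\sigma\Omega}v)_i|^2$ over that cell. The matrix $\mathbb Ee^{i\xi_m(k-l)}=e^{-y_m|k-l|}$ has norm at most $3/y_m$ for large $N$. Hence, for every vector $v$ that does not depend on $\xi_m$,

$$
\mathbb E_{\xi_m}|f_jv|^2\le\frac{3h\nu_j}{Ny_m}\|v\|^2. \tag{17}
$$

By (iii), $N^{-1}\sum_j\mathbb E\nu_j\le C(1+N\eta)$. The coefficient in (17), averaged over $j$, therefore has mean at most $Ch/\sqrt L$.

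Now form the square matrix $\mathcal T=[T_m,\overline{T_m}]$, which does not depend on $\xi_m$. Since $T_m^TT_m=0$, its two halves have orthogonal ranges. So $\mathcal T$ is a contraction with $|\det\mathcal T|=\det T_m^*T_m$. Subharmonicity and (15) give $-\mathbb E\log|\det\mathcal T|\le N/2$. If $\Pi$ projects onto the left singular vectors of $\mathcal T$ with singular values below $\delta$, then

$$
\mathbb E\,\mathrm{rank}\,\Pi\le\frac N{2\log(1/\delta)}. \tag{18}
$$

Let $\rho_j=\mathbb E_{\xi_m}\psi_j(\sigma)\psi_j(\sigma)^T$, and let $u_j$ be a unit eigenvector for its largest eigenvalue. Write $u_j=\mathcal Tv+\Pi u_j$ with $\|v\|\le1/\delta$. Neither $u_j$ nor $v$ depends on $\xi_m$. Since $\psi_j$ is real,

$$
|\psi_j(\sigma)^Tu_j|\le\big|[f_j,\overline{f_j}]\,v\big|+\frac{\sqrt2}\delta\,\|\psi_j(\sigma)^TT_m-f_j\|+\|\psi_j(\sigma)^T\Pi\|.
$$

We square, average over $\xi_m$, and sum over $j$. Using (16)–(18) and $\sum_j\|\psi_j^T\Pi\|^2=\mathrm{rank}\,\Pi$, we find

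$$
\frac1N\sum_j\mathbb E\|\rho_j\|\le C\Big[\frac1{\delta^2}\Big(\frac h{\sqrt L}+\tau^2\Big)+\frac1{\log(1/\delta)}\Big].
$$

Given $\varepsilon'>0$, choose $\delta$ first. Then choose $M$ and $h$, using (11), and then $L$. The right side is at most $\varepsilon'$ for all large $N$. By stationarity, for every $x$,

$$
\frac1N\sum_j\mathbb E\|\rho_j(x)\|\le\varepsilon',\qquad \rho_j(x)=\int\psi_j(x+s)\psi_j(x+s)^T\,P_{y_m}(ds), \tag{19}
$$

where $y_m\le\ell/N$ with $\ell=L^M$. Thus, over a distance of order $1/N$, a typical eigenfunction has small mean overlap with every fixed vector.

Taking that vector to be $\psi_j(0)$ gives $\int o_K(x+s)\,P_{y_m}(ds)\le\varepsilon'$. Also $|p_K|\le\sqrt{o_K}$.

For the third correlator, let $n_j$ count the $i$ with $|E_i(0)-E_j(x)|\le(\omega+1)/N$. Covering $[-3,3]$ by intervals of length of order $1/N$, and using (iii) and the Cauchy–Schwarz inequality, gives $N^{-1}\sum_j\mathbb En_j\le C_\omega$. By (4), $|E_j(x+s)-E_j(x)|\le1/N$ with probability $1-o(1)$ when $s$ has law $P_{y_m}$. Therefore

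$$
\int\tilde o_K(\omega,x+s)\,P_{y_m}(ds)\le\frac1N\sum_j\mathbb E\min\big(1,n_j\|\rho_j(x)\|\big)+o(1)\le\sqrt{C_\omega\varepsilon'}+o(1),
$$

uniformly in $x$. Finally, if $|I|\ge y_m$, the convolution of $P_{y_m}$ with the indicator of $I$ is at least $1/4$ on $I$. Integrating these bounds over $x\in I$ and taking $\varepsilon'$ small proves (3), and with it (B).

To summarize, we have constructed, for even $N$, a stationary linear pencil that shares its levels, its one-matrix distribution and its covariance with the gaussian pencil. In the averaged sense of (3), its eigenfunctions decorrelate over a distance shorter by a factor of order $\sqrt N$. By (2), no stationary real symmetric pencil without crossings decorrelates on a shorter scale. Any extension of eigenfunction universality beyond gaussian processes must therefore use information that the level diagram does not contain. We have not determined whether a real pencil with these levels can instead decorrelate more slowly than the gaussian one.

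---

[1] A. Szafer and B. L. Altshuler, Phys. Rev. Lett. **70**, 587 (1993); B. D. Simons and B. L. Altshuler, Phys. Rev. Lett. **70**, 4063 (1993).

[2] Y. Alhassid and H. Attias, Phys. Rev. Lett. **74**, 4635 (1995); cond-mat/9502019.

[3] N. Taniguchi, A. V. Andreev and B. L. Altshuler, Europhys. Lett. **29**, 515 (1995); N. Taniguchi, B. D. Simons and B. L. Altshuler, Phys. Rev. B **53**, R7618 (1996).

[4] H. Kohler, I. E. Smolyarenko, C. Pineda, T. Guhr, F. Leyvraz and T. H. Seligman, arXiv:0712.3370.

[5] X. Zhu and D. Kunisky, arXiv:2602.15994.

[6] X. Chen and S. Li, arXiv:2611.34728.

[7] J. W. Helton and V. Vinnikov, Comm. Pure Appl. Math. **60**, 654 (2007); A. Leykin and D. Plaumann, arXiv:1212.3506.

[8] N. Wiener and P. Masani, Acta Math. **98**, 111 (1957); I. Gohberg and M. G. Krein, Amer. Math. Soc. Transl. (2) **14**, 217 (1960).

[9] L. Erdős, H.-T. Yau and J. Yin, Adv. Math. **229**, 1435 (2012).

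[10] M. Aizenman, R. Peled, J. Schenker, M. Shamis and S. Sodin, arXiv:1509.01799, Theorem 2.

[11] I. Dumitriu and A. Edelman, J. Math. Phys. **43**, 5830 (2002).

[12] P. Bourgade, K. Mody and M. Pain, arXiv:2103.06841, Theorem 1.1 and Remark 1.3.

[13] A. Grinshpan, D. S. Kaliuzhnyi-Verbovetskyi, V. Vinnikov and H. J. Woerdeman, arXiv:1306.6655.

[14] C. Hanselka, arXiv:1610.06634.

[15] C. de Boor and G. H. Golub, Linear Algebra Appl. **21**, 245 (1978).

[16] P. J. Forrester and E. M. Rains, in *Random Matrix Models and Their Applications*, MSRI Publ. **40**, 171 (2001).

[17] R. Killip and B. Simon, Ann. of Math. **158**, 253 (2003).

[18] L. Erdős, B. Schlein and H.-T. Yau, Commun. Math. Phys. **287**, 641 (2009).

[19] S. Yu. Rotfel'd, Funct. Anal. Appl. **1**, 252 (1967).
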